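# Robust Rayleigh quotient minimization under bounded scenario uncertainty: a randomized polynomial-time approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of a Rayleigh quotient whose two matrices are chosen by an adversary. The problem is nonconvex and nonsmooth, and its optimal value need not be the smallest eigenvalue of any admissible pair. Suppose that each matrix ranges over $m$ scenarios within relative distance $\eta\le 1/2$ of a nominal matrix. We show that a randomized search computes a $(1+\varepsilon)$-optimal vector and a certified lower bound from an expected number of $m^{O(\eta^2/\varepsilon^2)}\,\mathrm{poly}(1/\varepsilon)\log n$ symmetric eigenvalue problems of order $n$. For fixed $\varepsilon$, the cost in real arithmetic is thus polynomial in both $m$ and $n$. The exponent is optimal up to a constant factor under the randomized Gap Exponential Time Hypothesis. For compact uncertainty sets obeying the same relative bound, a squared Gaussian width takes the place of $\eta^2\log m$. The search also solves feasible nonconvex quadratic programs over the unit ball, with any number $m\geq 2$ of quadratic constraints and data of norm at most one, to additive error $\varepsilon$ in the objective and the constraints. This takes $m^{O(1/\varepsilon^2)}N\log n$ expected operations for data with $N\ge n$ nonzero entries.

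## 1 Introduction

The minimization of a Rayleigh quotient (RQ) $z^TAz/z^TBz$, with $A\succ0$ and $B\succeq0$ of order $n\ge2$, is one of the few nonconvex problems that are routinely solved to global optimality. One eigenvalue computation gives both the minimizer and a proof that it is optimal. This paper asks how much of that remains true when $A$ and $B$ are uncertain.

### 1.1 Robust Rayleigh quotient minimization

Let $A(\mu)$ and $B(\xi)$ be continuous symmetric matrix functions on compact sets $\Omega$ and $\Gamma$. Bai, Lu and Vandereycken [3] studied the *robust RQ minimization* problem

$$
\rho_*=\min_{z\ne0}\rho(z),\qquad \rho(z)=\frac{g(z)}{h(z)}=\frac{\max_{\mu\in\Omega}z^TA(\mu)z}{\min_{\xi\in\Gamma}z^TB(\xi)z}, \tag{1}
$$

where $\rho(z)=\infty$ if $h(z)=0$. As in [3], $G(z)$ and $H(z)$ denote matrices $A(\mu)$ and $B(\xi)$ that attain the inner maximum and minimum. If $\Omega$ and $\Gamma$ are finite, we call their elements *scenarios*.

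We assume that the uncertainty is bounded relative to known nominal matrices $A_0\succ0$ and $0\neq B_0\succeq0$. That is, for some $0\le\eta<1$,

$$
A(\mu)=A_0^{1/2}\big(I+E(\mu)\big)A_0^{1/2},\quad B(\xi)=B_0^{1/2}\big(I+F(\xi)\big)B_0^{1/2},\quad \|E(\mu)\|,\|F(\xi)\|\le\eta, \tag{2}
$$

with $E$ and $F$ continuous and symmetric. Their ranges are denoted by $\mathcal E$ and $\mathcal F$. We assume nothing about the conditioning or the eigenvalue gaps of $(A_0,B_0)$, or about the smoothness of $G(z)$ and $H(z)$.

The main obstacle is the *eigenvalue ordering issue* identified in [3]: the minimizer need not belong to the smallest eigenvalue. It occurs under (2) already for $n=2$. Take $B=I$ and the three scenarios

$$
A_i=I+\eta\begin{bmatrix}\cos(2\pi i/3)&\sin(2\pi i/3)\\ \sin(2\pi i/3)&-\cos(2\pi i/3)\end{bmatrix},\qquad i=1,2,3 .
$$

Then $\rho_*=1+\eta/2$, whereas every convex combination of the $A_i$ has an eigenvalue that is at most $1$.

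### 1.2 Background and related work

The self-consistent field iterations of [3] are local methods, and their analysis requires smooth $G(z)$ and $H(z)$. Global optimality is proved there for robust linear discriminant analysis, which has a convex reformulation. The nonsmooth case is left open. Hidden convexity also settles a related problem with two scenarios [23].

With $m$ scenarios, a level set of (1) is described by a system of quadratic inequalities. Exact algorithms for such systems are polynomial in $n$ when the number of quadratics is fixed, but that number enters the exponent [6, 8, 14]. Nearly linear time is known for the trust-region subproblem and its generalization with one quadratic constraint [16, 17].

For growing $m$, semidefinite relaxation gives an approximation factor $O(\log m)$ when only the numerator is uncertain [22], and $O(m^2)$ when only the denominator is [20]. The example above shows that this relaxation keeps a constant gap under (2). Without a bound such as (2), every constant factor is NP-hard to achieve, since (1) then contains the width problem for symmetric point sets [10].

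Approximation schemes are known in other settings. These include linear constraints with an objective that has a fixed number of negative eigenvalues [25], and, in quasi-polynomial time, polynomial constraints over a simplex [11]. We know of no earlier polynomial-time scheme for (1), or for quadratic programs over the ball, with an unbounded number of quadratic forms.

Several of our ingredients have earlier sources. Gaussian rounding of semidefinite relaxations is classical [20, 22], and Barvinok and Rudelson [7] showed that a sufficiently spread relaxed solution yields a true one. Barak, Kothari and Steurer [5] reweight sum-of-squares relaxations to make a moment matrix nearly rank one. Eldan [13] showed that little information is needed to make the covariance of a measure small. Enumeration in a low-dimensional eigenspace appears in [1], and paths with orthogonal increments in [24]. Our search brings the second eigenvalue of a relaxed solution down to $O(1/k)$ at cost $2^{O(k)}\mathrm{poly}(n)$, whereas a moment relaxation of order $k$ has size $n^{\Theta(k)}$. Since we need $k\approx\varepsilon^{-2}\log m$, this difference is what gives polynomial time.

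### 1.3 Contributions and outline

We show that, under (2), problem (1) can be solved globally to any fixed relative accuracy by linear eigenvalue computations. For $\eta\le1/2$, their expected number is

$$
\exp\!\big(O(w^2/\varepsilon^2)\big)\,\mathrm{poly}(1/\varepsilon)\log n ,
$$

where $w$ is a Gaussian width of the uncertainty (Theorem 2). The method sees the uncertainty only through $G(z)$ and $H(z)$. For $m$ scenarios we have $w^2=O(\eta^2\log m)$, which gives a randomized polynomial-time approximation scheme.

The same search gives an additive approximation scheme for nonconvex quadratic programs over the unit ball with normalized data and any number of constraints (Corollary 1). The order of the exponent cannot be improved. This holds unconditionally for methods that only evaluate $G$ and $H$ (Theorem 4), and under the randomized Gap Exponential Time Hypothesis for explicit scenarios (Theorem 5).

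In §2 we define the width and prove a rounding lemma. The search is described in §3, and the eigenvalue iterations that drive it in §4. Applications follow in §5, lower bounds in §6, and concluding remarks in §7.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle C,X\rangle=\operatorname{tr}(CX)$. A *density matrix* is a positive semidefinite matrix of trace one. The positive part of a number or a symmetric matrix is $(\cdot)_+$. The orthogonal projector onto $x^\perp$ is $P_x$, with $P_0=I$. The vector $\zeta$ is standard Gaussian. Constants in $O(\cdot)$ are absolute unless stated otherwise. Upper bounds count operations in real arithmetic, with Gaussian sampling at unit cost and dense symmetric eigendecompositions at cubic cost.

## 2 Basic properties

The cost of our method is governed by the size of the sets $\{E(\mu)u\}$ and $\{F(\xi)u\}$ for a single vector $u$.

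**Definition 1 (Width).** The width of a compact set $\mathcal C$ of symmetric matrices is

$$
w(\mathcal C)=\max_{\|u\|=1}\ \mathbb E\max_{C\in\mathcal C}\ \zeta^TCu .
$$

The width is nonnegative and monotone under inclusion. It does not change when a fixed matrix is added to $\mathcal C$ or when $\mathcal C$ is replaced by its convex hull. It also satisfies $w(\mathcal C+t\,\mathcal C')\le w(\mathcal C)+|t|\,w(\mathcal C')$.

**Lemma 1.**

(a) *If $\chi$ is a centered Gaussian vector with covariance $\Sigma\preceq s^2I$, then $\mathbb E\max_C\chi^TCu\le s\|u\|\,w(\mathcal C)$ for every $u$. In particular, $w(Q^T\mathcal CQ)\le w(\mathcal C)$ if $\|Q\|\le1$.*

(b) *If $\mathcal C$ consists of $m$ matrices of norm at most $\eta$, then $w(\mathcal C)\le\eta\sqrt{2\ln m}$.*

(c) *If $\mathcal C=\{\sum_i\mu_iE_i:\|\mu\|\le1\}$, then $w(\mathcal C)\le\|\sum_iE_i^2\|^{1/2}$.*

(d) *If $\|E(\mu)-E(\mu')\|\le L\|\mu-\mu'\|$ and $\Omega$ lies in a ball of radius $r$ in $\mathbb R^d$, then $w(\mathcal E)\le Lr\sqrt d$.*

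*Proof.* (a) Add to $\chi$ an independent centered Gaussian vector with covariance $s^2I-\Sigma$. By Jensen's inequality the expected maximum does not decrease, and the sum is distributed as $s\zeta$. For the second claim, take $\chi=Q\zeta$ and replace $u$ by $Qu$.

(b) This is the usual bound for the maximum of $m$ centered Gaussian variables of variance at most $\eta^2$.

(c) The maximum equals $(\sum_i(\zeta^TE_iu)^2)^{1/2}$, and its square has mean $u^T(\sum_iE_i^2)u$.

(d) The increments of $\zeta^TE(\mu)u$ have variance at most $L^2\|\mu-\mu'\|^2$. The Sudakov–Fernique inequality [26, §7.2] bounds the expected maximum by $L\,\mathbb E\max_{\mu\in\Omega}\zeta'^T\mu\le Lr\sqrt d$, where $\zeta'$ is standard Gaussian in $\mathbb R^d$. □

We will reduce (1) to the following decision problem. Let $\mathcal C$ be a compact set of symmetric matrices of norm at most one, with $w(\mathcal C)\le\omega$, and let $0<\gamma\le1$. Put

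$$
\varphi(z)=\max_{C\in\mathcal C}z^TCz ,
$$

and let $C(z)$ be any maximizer. A unit vector $z_*$ is *feasible* if $\varphi(z_*)\le0$. A vector $z$ is *acceptable* if $\varphi(z)<\gamma\|z\|^2$. The task is to find an acceptable vector or to prove that there is no feasible one. We fix the parameters

$$
k=1+\lfloor144\,\omega^2/\gamma^2\rfloor,\qquad \tau=\min\{\gamma/3,\ 1/k\}. \tag{3}
$$

The usual relaxation replaces $zz^T$ by a density matrix $X$. The next lemma shows that little is lost as soon as the *second* eigenvalue of $X$ is small, even if $X$ is far from rank one.

**Lemma 2.** *Let $X=\sum_j\lambda_ju_ju_j^T$ be the spectral decomposition of a density matrix, with $\lambda_1\ge\lambda_2\ge\cdots$. Suppose that $P_xXP_x\preceq(2/k)I$ for some $x$. Draw*

$$
z=\sqrt{\lambda_1}\,u_1+\sum_{j\ge2}\sqrt{\lambda_j}\,\zeta_ju_j . \tag{4}
$$

*Then, with probability at least $\gamma^2/153$, either $z$ is acceptable or $\langle C(z),X\rangle>\gamma/3$.*

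*Proof.* The Courant–Fischer theorem gives $\lambda_2\le2/k$. Clearly $\mathbb E\,zz^T=X$. Let

$$
d(z)=\max_{C\in\mathcal C}\big(z^TCz-\langle C,X\rangle\big),
$$

and let $z'$ be an independent copy of $z$. Since $\langle C,X\rangle=\mathbb E\,z'^TCz'$, Jensen's inequality yields

$$
\mathbb E\,d(z)\le\mathbb E\max_C\,(z^TCz-z'^TCz')=\mathbb E\max_C\,(z-z')^TC(z+z').
$$

The vectors $z-z'$ and $z+z'$ are jointly Gaussian and uncorrelated, hence independent. The first is centered with covariance at most $(4/k)I$, and the second satisfies $\mathbb E\|z+z'\|\le2$. Conditioning on $z+z'$ and applying Lemma 1(a), we obtain

$$
\mathbb E\,d(z)\le4\omega/\sqrt k\le\gamma/3 .
$$

The random variable $\Theta=\gamma\|z\|^2-\gamma/3-d(z)$ therefore has mean at least $\gamma/3$. Moreover, $\Theta\le2\|z\|^2+1$ and $\mathbb E\|z\|^4=1+2\sum_{j\ge2}\lambda_j^2\le3$, so $\mathbb E\,\Theta_+^2\le17$. By the Cauchy–Schwarz inequality,

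$$
\Pr(\Theta>0)\ge(\gamma/3)^2/17=\gamma^2/153 .
$$

If $\Theta>0$ and $z$ is not acceptable, then $\langle C(z),X\rangle\ge\varphi(z)-d(z)\ge\gamma\|z\|^2-d(z)>\gamma/3$. □

## 3 Shifts and the search tree

A bound on $\lambda_2(X)$ is not a convex constraint, but $P_xXP_x\preceq(2/k)I$ is convex for each $x$. We therefore search for a suitable $x$. When a trial vector $x$ fails, the iterations of §4 return a dual certificate of the following form.

**Definition 2 (Shift).** A matrix $M\succeq0$ is a *shift at $x$* if $Mx=0$ and

$$
D+M-\frac{\operatorname{tr}M}{k}\,I\succ0 \tag{5}
$$

for some finite nonnegative combination $D$ of matrices in $\mathcal C$.

*Remark 1.* In the application to (1), $\mathcal C$ consists of multiples of $A(\mu)-tB(\xi)$. The shift $M=0$ then says that some averaged pair has all its eigenvalues above $t$. This is the Lagrangian bound, which the ordering issue defeats. A general shift lifts the eigenvalues that lie below $t$, at the price $\operatorname{tr}M/k$. The spectral transformation of [3] reorders eigenvalues to help a local iteration. Here the shift is used to locate the feasible vectors.

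We need an explicit set of directions. For $j\ge1$, let

$$
\mathcal N_j=\{a/\|a\|:\ a\in\mathbb Z^j,\ 0<\|a\|_1\le2j\}.
$$

**Lemma 3.** *We have $|\mathcal N_j|\le12^j$. For every nonzero $y\in\mathbb R^j$ there is a $u\in\mathcal N_j$ with $u^Ty\ge\|y\|/2$ and $\operatorname{sgn}u_i=\operatorname{sgn}y_i$ for all $i$.*

*Proof.* The number of integer vectors with $\|a\|_1\le2j$ is at most $4^j\sum_{a\in\mathbb Z^j}2^{-\|a\|_1}=12^j$. For $\|y\|=1$, take $a_i=\operatorname{sgn}(y_i)\lceil\sqrt j\,|y_i|\rceil$. Then $a^Ty\ge\sqrt j$ and $\|a\|\le2\sqrt j$, and hence $\|a\|_1\le2j$. □

Given a shift $M$ at $x$, fix an orthonormal eigenbasis of $M$ ordered by decreasing eigenvalue. Let $U_j$ contain its first $j$ vectors. The *children* of $x$ are those of the vectors

$$
x'=x+\tfrac12\sqrt{j/k}\;U_ju,\qquad 1\le j\le\operatorname{rank}M,\quad u\in\mathcal N_j, \tag{6}
$$

that lie in the unit ball. The range of $M$ is orthogonal to $x$, so

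$$
\|x'\|^2=\|x\|^2+\frac{j}{4k}. \tag{7}
$$

Thus branching in $j$ dimensions creates $2^{O(j)}$ children and uses up a share of the unit ball proportional to $j$. The next lemma shows that one of the children follows any given feasible vector.

**Lemma 4.** *Let $z_*$ be feasible, let $x^Tz_*\ge\|x\|^2$, and let $M$ be a shift at $x$. Then $x$ has a child $x'$ with $x'^Tz_*\ge\|x'\|^2$.*

*Proof.* Feasibility gives $z_*^TDz_*\le0$, so (5) implies $z_*^TMz_*>\operatorname{tr}M/k$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $M$, and put $\sigma_{n+1}=0$. Since $M=\sum_j(\sigma_j-\sigma_{j+1})U_jU_j^T$, the last inequality reads

$$
\sum_{j=1}^n(\sigma_j-\sigma_{j+1})\Big(\|U_j^Tz_*\|^2-\frac jk\Big)>0 .
$$

Hence $\|U_j^Tz_*\|^2>j/k$ for some $j$ with $\sigma_j>\sigma_{j+1}$. For this index, $j\le\operatorname{rank}M$.

Put $s=\frac12\sqrt{j/k}$. By Lemma 3 there is a $u\in\mathcal N_j$ with $(U_ju)^Tz_*\ge s$. The corresponding vector (6) satisfies

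$$
x'^Tz_*\ge\|x\|^2+s^2=\|x'\|^2 .
$$

Since $\|z_*\|=1$, this forces $\|x'\|\le1$. So $x'$ is a child of $x$. □

A *node solver* is a procedure that, given $x$, returns either an acceptable vector or a shift at $x$. It drives the following search.

**Algorithm 1** Global search.

1. Start with a list containing only $x=0$.
2. Remove a vector $x$ from the list and call the node solver at $x$.
3. If it returns an acceptable vector, output that vector and stop. Otherwise add the children (6) to the list.
4. If the list is empty, output "infeasible". Otherwise go to step 2.

**Theorem 1 (Global search).** *With any node solver, Alg. 1 visits at most $24^{4k}$ nodes. If a feasible vector exists, it outputs an acceptable vector.*

*Proof.* Call $\ell=4k\|x\|^2$ the level of $x$. By (7), it is an integer between $0$ and $4k$, equal to the sum of the indices $j$ along the path from the root. There are $2^{\ell-1}$ sequences of positive integers with sum $\ell\ge1$. By Lemma 3, each sequence accounts for at most $12^\ell$ nodes. The tree therefore has at most $1+\frac12\sum_{\ell=1}^{4k}24^\ell\le24^{4k}$ nodes.

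Suppose that $z_*$ is feasible and that the node solver returns a shift at every node. The root satisfies $x^Tz_*\ge\|x\|^2$. By Lemma 4, every node with this property has a child with the same property. This gives an infinite path in a finite tree, a contradiction. □

## 4 Eigenvalue iterations

We give two node solvers. The first needs only the maximizers $C(z)$. The second applies to explicit lists of matrices and preserves sparsity.

### 4.1 A node solver for general uncertainty sets

Alg. 2 is the matrix multiplicative weights method [2], with Lemma 2 supplying the violated constraints.

**Algorithm 2** Node solver at $x$, general $\mathcal C$.

1. Set $S=M=0$.
2. If $S\succ0$, return $M$. Otherwise set $X=e^{-\tau S/2}/\operatorname{tr}e^{-\tau S/2}$.
3. If $P_xXP_x$ has a unit eigenvector $v$ with eigenvalue above $2/k$, add $vv^T$ to $M$, add $vv^T-I/k$ to $S$, and go to step 2.
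4. Otherwise draw $z$ by (4) until $z$ is acceptable or $\langle C(z),X\rangle>\gamma/3$.
5. If $z$ is acceptable, return it. Otherwise add $C(z)$ to $S$ and go to step 2.

**Lemma 5.** *Alg. 2 is a node solver. It makes at most $1+4\tau^{-2}\ln n$ updates of $S$. Each pass takes at most two eigendecompositions and, in expectation, at most $153/\gamma^2$ evaluations of $C(z)$.*

*Proof.* The vectors $v$ in step 3 are orthogonal to $x$, so $Mx=0$. At all times, $S$ has the form of the left-hand side of (5). A returned $M$ is therefore a shift. The cost of step 4 follows from Lemma 2.

Every matrix $K$ added to $S$ satisfies $\|K\|\le1$ and $\langle K,X\rangle\ge\tau$. With $\theta=\tau/2$ we have $e^{-\theta K}\preceq(1+\theta^2)I-\theta K$. The Golden–Thompson inequality gives

$$
\operatorname{tr}e^{-\theta(S+K)}\le\operatorname{tr}\big(e^{-\theta S}e^{-\theta K}\big)\le(1+\theta^2-\theta\tau)\operatorname{tr}e^{-\theta S}=(1-\theta^2)\operatorname{tr}e^{-\theta S}.
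$$

After $T>\theta^{-2}\ln n$ updates, $\operatorname{tr}e^{-\theta S}\le ne^{-\theta^2T}<1$. This implies $S\succ0$. □

### 4.2 Global minimization of the robust Rayleigh quotient

**Theorem 2 (Approximation scheme).** *Assume (2), and let $A_0$, $B_0$, $\eta$ and a number $w\ge w(\mathcal E)+w(\mathcal F)$ be given. Let $0<\varepsilon\le1$ and $\hat\varepsilon=(1-\eta)^2\varepsilon$. There is a randomized algorithm that, with probability one, returns a vector $\hat z$ and a number $\rho_-$ with*

$$
\rho_-\le\rho_*\le\rho(\hat z)\le(1+\varepsilon)\rho_- .
$$

*Its expected number of steps is at most*

$$
\exp\!\big(O(w^2/\hat\varepsilon^2)\big)\,\mathrm{poly}(1/\hat\varepsilon)\log n . \tag{8}
$$

*A step is one symmetric eigenvalue problem of order $n$ or one evaluation of $G(z)$ and $H(z)$, together with $O(n^3)$ operations. If $\Omega$ and $\Gamma$ have at most $m$ points each, then one can take $w=2\eta\sqrt{2\ln m}$, and the first factor in (8) is $m^{O(\eta^2/\hat\varepsilon^2)}$.*

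*Proof.* Change variables so that $A_0=I$, and multiply all $B(\xi)$ by a common constant. We may then assume

$$
A(\mu)=I+E(\mu),\qquad B(\xi)=Q^T\big(I+F(\xi)\big)Q,\qquad\|Q\|=1 .
$$

Let $\kappa=(1+\eta)/(1-\eta)$. Every $z\ne0$ has $\rho(z)\ge1/\kappa$, and a dominant right singular vector of $Q$ has $\rho(z)\le\kappa$.

Consider the levels $t_j=\kappa^{-1}(1+\varepsilon/3)^j$ for $j=0,1,\dots$, up to the first one that is at least $\kappa$. All of them are at most $4\kappa/3$. For a level $t$, put

$$
\mathcal C_t=\Big\{\frac{A(\mu)-tB(\xi)}{3\kappa}:\ \mu\in\Omega,\ \xi\in\Gamma\Big\},\qquad \gamma=\frac{(1-\eta)\varepsilon}{9\kappa}\ge\frac{\hat\varepsilon}{18}.
$$

The matrices in $\mathcal C_t$ have norm at most one. Lemma 1(a) gives $w(\mathcal C_t)\le(w(\mathcal E)+t\,w(\mathcal F))/(3\kappa)\le w$. We also have

$$
3\kappa\,\varphi(z)=g(z)-t\,h(z),\qquad 3\kappa\,C(z)=G(z)-tH(z).
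$$

Thus a feasible vector exists exactly when $\rho_*\le t$. An acceptable vector satisfies

$$
g(z)-t\,h(z)<\tfrac{\varepsilon}{3}(1-\eta)\|z\|^2\le\tfrac\varepsilon3\,g(z),
$$

and hence $\rho(z)<t/(1-\varepsilon/3)$.

Run Alg. 1, with Alg. 2 and $\omega=w$, at $t_0,t_1,\dots$ until it outputs a vector $\hat z$, say at $t_j$. By Theorem 1 this happens no later than the last level. Put $\rho_-=t_{\max\{j-1,0\}}$. Then $\rho_-\le\rho_*$, by Theorem 1 if $j\geq1$ and by the choice of $t_0$ if $j=0$. Moreover,

$$
\rho(\hat z)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\rho_-\le(1+\varepsilon)\rho_- .
$$

There are $\mathrm{poly}(1/\hat\varepsilon)$ levels, and $k=O(1+w^2/\hat\varepsilon^2)$ by (3). The bound (8) now follows from Theorem 1 and Lemma 5. The last claim is Lemma 1(b). □

*Remark 2.* The lower bound $\rho_-$ is correct whatever the random choices were. For $j\ge1$, it is certified by the inequalities (5) collected at level $t_{j-1}$. By Lemma 1(d), the theorem also covers nonlinear Lipschitz dependence on the parameters, as in the general model of [3], provided that (2) holds.

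### 4.3 A node solver for large sparse problems

Let now $\mathcal C=\{C_1,\dots,C_m\}$ with $m\ge2$, and take $\omega=\sqrt{2\ln m}$. For a density matrix $X$, define

$$
\begin{aligned}
\nu_i&=\langle C_i,X\rangle_+, & M&=(P_xXP_x-I/k)_+,\\
\Psi&=\sum_i\nu_i^2+\|M\|_F^2, \qquad& S&=\sum_i\nu_iC_i+M-\frac{\operatorname{tr}M}{k}I .
\end{aligned} \tag{9}
$$

Alg. 3 is the Frank–Wolfe method of [15] applied to $\Psi$. It can also be read as a damped self-consistent field iteration with the level shift $M$.

**Algorithm 3** Node solver at $x$, finite $\mathcal C$.

1. Set $X=e_1e_1^T$.
2. Form (9). If $\Psi\le\tau^2$, draw $z$ by (4) until it is acceptable, and return it.
3. Compute a unit vector $v$ with $v^TSv\le\lambda_{\min}(S)+\tau^2/2$.
4. If $v^TSv>\Psi/2$, return $M$.
5. Replace $X$ by $(1-\alpha)X+\alpha vv^T$, where $\alpha=\Psi/(8(m+1))$, and go to step 2.

**Theorem 3 (Sparse problems).** *Let $C_1,\dots,C_m$, $m\ge2$, have norm at most one and at most $N$ nonzero entries in total, where $N\ge n$. Run Alg. 1 with Alg. 3, using the Lanczos method with a random start in step 3. This takes $m^{O(1/\gamma^2)}N\log n$ operations in expectation. Any vector that is output is acceptable. If a feasible vector exists, a vector is output with probability at least $9/10$.*

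*Proof.* We first check the two exits. If $\Psi\le\tau^2$, then $P_xXP_x\preceq(2/k)I$ and $\langle C_i,X\rangle\le\gamma/3$ for all $i$. By Lemma 2, each draw in step 2 is acceptable with probability at least $\gamma^2/153$. If step 3 meets its tolerance and step 4 returns, then $\lambda_{\min}(S)>\Psi/2-\tau^2/2>0$. Since $Mx=0$, the matrix $M$ is then a shift.

Next we count iterations. From $M=P_xMP_x$ we get $\langle M,X\rangle=\|M\|_F^2+\operatorname{tr}M/k$, and so $\langle S,X\rangle=\Psi$. In step 5, the direction $\Delta=vv^T-X$ therefore satisfies $\operatorname{tr}\Delta=0$ and $\langle S,\Delta\rangle\le-\Psi/2$. Also $\alpha\le1/8$, because $\Psi\le m+1$.

For a symmetric matrix $Y$, the number $\|Y_+\|_F$ is the distance from $Y$ to the negative semidefinite cone. Hence $\|(Y+Y')_+\|_F\le\|Y_++Y'\|_F$, and the same holds for scalars. The next value $\Psi'$ thus obeys

$$
\begin{aligned}
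\Psi'&\le\sum_i\big(\nu_i+\alpha\langle C_i,\Delta\rangle\big)^2+\|M+\alpha P_x\Delta P_x\|_F^2\\
&\le\Psi+2\alpha\langle S,\Delta\rangle+4(m+1)\alpha^2\ \le\ \Psi-\frac{\Psi^2}{16(m+1)} .
\end{aligned}
$$

So $1/\Psi$ grows by at least $1/(16(m+1))$ per iteration, and there are at most $T=O(m/\tau^2)$ iterations.

The matrices $X$ and $M$ have rank at most $T+1$. In factored form, their eigendecompositions cost $O(nT^2+T^3)$, and a product with $S$ costs $O(N+nT)$.

For step 3 we use the following result of [19]. For a positive semidefinite matrix of order $n$, $O(\delta^{-1/2}\log(n/q))$ Lanczos steps from a random start give a Ritz value within relative error $\delta$ of the largest eigenvalue, with probability at least $1-q$. Since $\|S\|\le m+1$, we apply it to $(m+1)I-S$ with $\delta=\tau^2/(4(m+1))$ and $q=24^{-4k}/(10T)$. With probability at least $9/10$, all calls meet their tolerance and Theorem 1 applies.

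The expected total cost is $24^{4k}\,\mathrm{poly}(m,1/\tau)\,N\log n$, and $k=O(\gamma^{-2}\ln m)$. □

## 5 Applications

### 5.1 Quadratically constrained quadratic programs

Consider the problem

$$
f_*=\min\{f_0(y):\ f_i(y)\le0\ \ (i=1,\dots,m),\ \ \|y\|\le1\}, \tag{10}
$$

where $y\in\mathbb R^n$, $m\ge2$, and $f_i(y)=y^TA_iy+2b_i^Ty+c_i$ with $\|A_i\|,\|b_i\|,|c_i|\le1$. All the symmetric matrices $A_i$ may be indefinite. Let $N\ge n$ bound the number of nonzero entries in the data.

**Corollary 1.** *Suppose that (10) is feasible and $0<\varepsilon\le1$. In $m^{O(1/\varepsilon^2)}N\log n$ expected operations one can find, with probability at least $9/10$, a point $y$ with*

$$
\|y\|\le1,\qquad f_0(y)\le f_*+\varepsilon,\qquad f_i(y)\le\varepsilon\quad(i=1,\dots,m).
$$

*Proof.* For $t\in[-4,4]$, consider the following quadratic forms in $z=(z_0,y)$:

$$
z_0^2\big(f_0(y/z_0)-t\big),\qquad z_0^2f_i(y/z_0)\ \ (i\ge1),\qquad\|y\|^2-z_0^2 .
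$$

Their matrices have norm at most $6$. Divide them by $6$ and apply Theorem 3 with $\gamma=\delta/6$, where $\delta=\varepsilon/25$. A feasible vector exists if $t\ge f_*$.

An acceptable vector has $z_0\ne0$, and we scale it to $z_0=1$. The last form gives $\|y\|^2\le1+3\delta\le2$. The other forms then give $f_0(y)-t\le3\delta$ and $f_i(y)\le3\delta$. Projection onto the unit ball moves $y$ by at most $1.5\delta$, and all gradients have norm below $5$ along the way. After projection, the two bounds hold with $10.5\delta\le\varepsilon/2$.

Since $|f_*|\le4$, it remains to scan a grid of spacing at most $\varepsilon/2$ from $-4$ to $4$ and to stop at the first vector found. The result is correct unless the run at the first grid point $t\ge f_*$ fails, which has probability at most $1/10$. □

An equation counts as two inequalities. The corollary therefore also applies to systems of quadratic equations on the ball, and to approximate membership, in the maximum norm, in the joint numerical range of $m$ symmetric matrices of norm at most one.

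### 5.2 Robust common spatial patterns

The robust spatial filter of [18], treated in [3, §5.2], minimizes the worst-case value of $z^T\Sigma_-z/z^T(\Sigma_++\Sigma_-)z$. After weights and radii are absorbed, the two covariance matrices range independently over ellipsoids

$$
\Sigma_c=\overline\Sigma_c+\sum_i\alpha_iV_{c,i},\qquad\|\alpha\|\le1,\qquad c\in\{+,-\}.
$$

Suppose that all these matrices are positive definite. Then (2) holds for some $\eta<1$, because the ellipsoids are compact and centrally symmetric. The objective equals $\rho/(1+\rho)$ for $A=\Sigma_-$ and $B=\Sigma_+$, so a $(1+\varepsilon)$-optimal vector for (1) is a $(1+\varepsilon)$-optimal filter. By Lemma 1(c), Theorem 2 applies with

$$
w=\sum_{c\in\{+,-\}}\Big\|\sum_i\big(\overline\Sigma_c^{-1/2}V_{c,i}\overline\Sigma_c^{-1/2}\big)^2\Big\|^{1/2}.
$$

For fixed $\eta$, the number of uncertainty directions affects the exponent only through this quantity.

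### 5.3 Sums of many uncertain terms

Stiffness matrices and sample covariance matrices are sums $A_0=\sum_eK_e\succ0$ of terms $K_e\succeq0$. Let $B$ be fixed, let $\eta\le1/2$, and consider the budgeted model

$$
A(\mu)=\sum_e(1+\eta\mu_e)K_e,\qquad|\mu_e|\le1,\qquad\sum_e|\mu_e|\le r .
$$

The matrices $L_e=A_0^{-1/2}K_eA_0^{-1/2}$ are positive semidefinite and sum to $I$. Hence (2) holds and $\sum_eL_e^2\preceq I$. Since $\|\mu\|^2\le r$, Lemma 1(c) gives $w(\mathcal E)\le\eta\sqrt r$. The matrix $G(z)$ is found by sorting the numbers $z^TK_ez$. Theorem 2 then needs $\exp(O(\eta^2r/\varepsilon^2))\,\mathrm{poly}(1/\varepsilon)\log n$ steps, however many terms there are.

## 6 Lower bounds

We first show that the exponent $w^2/\varepsilon^2$ in Theorem 2 is necessary for every method that only evaluates $G$ and $H$. The proof is the classical hidden-cap argument; compare [9].

**Theorem 4 (Evaluations).** *Let $0<\varepsilon\le1/8$, $\eta=4\varepsilon$ and $w=\eta\sqrt n$. Consider a randomized algorithm that accesses the uncertainty only through at most $q$ evaluations of $G$ and $H$. Suppose that it finds a $(1+\varepsilon)$-optimal vector with probability at least $1/2$ on every instance of order $n$ that satisfies (2) and $w(\mathcal E)+w(\mathcal F)\le w$. Then $q+1\ge\frac14\exp\big(w^2/(128\varepsilon^2)\big)$.*

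*Proof.* Let $a$ be a uniformly random unit vector. Take $B=I$ and $A(u)=I+\eta uu^T$, where $u$ ranges over the unit vectors with $|u^Ta|\le1/2$. The width is at most $\eta\,\mathbb E\|\zeta\|\le w$, and $\rho_*\le\rho(a)=1+\varepsilon$.

A unit vector $z$ with $|z^Ta|\le1/2$ has $G(z)=I+\eta zz^T$, which does not depend on $a$. It also has $\rho(z)=1+4\varepsilon>(1+\varepsilon)\rho_*$.

Run the algorithm with the answers $I+\eta zz^T$. On the true instance it can succeed only if one of the resulting queries, or the resulting output, satisfies $|z^Ta|>1/2$ after normalization. Each of these at most $q+1$ events has probability at most $2e^{-n/8}$ [4, Lemma 2.2]. Hence $2(q+1)e^{-n/8}\ge1/2$, and $n=w^2/(16\varepsilon^2)$. □

For explicit scenarios we use the *randomized Gap Exponential Time Hypothesis* (Gap-ETH) [12, 21] in its bounded-occurrence form. It concerns 3-CNF formulas with $p$ variables, each occurring at most $b$ times. It asserts that, for some constants $b$ and $c_0,\alpha>0$, no randomized algorithm with error probability $1/3$ and time $O(2^{c_0p})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\alpha p$ clauses.

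**Theorem 5 (Running time).** *Under randomized Gap-ETH there is a $c>0$ such that the following holds for all fixed $0<\eta<1$ and $0<\varepsilon\le c\eta$. No randomized Turing algorithm with time $O\big((mn)^{c\eta^2/\varepsilon^2}\big)$ finds a $(1+\varepsilon)$-optimal vector for (1) with probability $2/3$ on all instances with $B=I$ and $m$ scenarios $A_i$ satisfying $\|A_i-I\|\le\eta$.*

*Proof.* Put $\gamma=2\varepsilon/\eta\le2c$ and $K=2\sqrt{b+2}$. Fix $0<\beta<1/2$ with $8b\beta+\beta^2<\alpha$, and let

$$
r=\lceil64K^2(b+3)\gamma^2p/\beta^2\rceil .
$$

For small $c$ we have $\gamma\le\beta/2$ and $r\le p$. In this proof, constants may depend on $b$ and $\alpha$.

*Construction.* Given a formula, define affine functions $\psi_i$ of $s\in\mathbb R^p$ as follows. Each variable contributes $s_a-1$ and $-s_a-1$. Each clause contributes $-1-(\pm s_{a_1}\pm s_{a_2}\pm s_{a_3})$, with the signs of its literals. There are at most $(b+2)p$ functions, and all are nonpositive at a satisfying assignment $s\in\{\pm1\}^p$.

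For $z=(z_0,y)\in\mathbb R^{1+p}$, define the linear forms

$$
\ell_i(z)=\frac{z_0}{\sqrt p}\,\psi_i\Big(\frac{\sqrt p\,y}{z_0}\Big).
$$

Each has at most four terms, so $\sum_i\ell_i(z)^2\le K^2\|z\|^2$. Split the indices into at most $(b+3)p/r$ blocks $J$ of size at most $r$. Let $\mathcal C$ consist of the matrices of the forms

$$
\pm(z_0^2-\|y\|^2)\qquad\text{and}\qquad\frac{z_0}{K}\sum_{i\in J}u_i\ell_i(z), \tag{11}
$$

for all blocks $J$ and all nonnegative $u\in\mathcal N_{|J|}$. These matrices have norm at most one. By Lemma 3, their number $m$ and their order $n$ satisfy $mn\le2^{O(\gamma^2p)}$ for large $p$.

*Satisfiable formulas.* If $s$ is a satisfying assignment, then $z=(1,s/\sqrt p)$ has $\varphi(z)\le0$.

*The converse.* Suppose that $\varphi(z)\le\gamma\|z\|^2$, and scale $z$ so that $\|z\|^2=2$. The first two forms in (11) place $z_0^2$ and $\|y\|^2$ in $[1-\gamma,1+\gamma]$. Thus $z_0^2\ge1/2$, and $s=\sqrt p\,y/z_0$ has $\|s\|^2\ge(1-2\gamma)p$.

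For each block, apply Lemma 3 to the vector $(\psi_i(s)_+)_{i\in J}$, if it is nonzero. The corresponding form in (11) is at most $2\gamma$, so this vector has norm at most $8K\gamma\sqrt p$. Summing over the blocks gives

$$
\sum_i\psi_i(s)_+^2\le\beta^2p . \tag{12}
$$

Let $\hat s$ be $s$ clipped to $[-1,1]^p$. By (12), $\|s-\hat s\|\le\beta\sqrt p$. Hence $\|\hat s\|\ge(1-2\beta)\sqrt p$ and $\sum_a(1-\hat s_a^2)\le4\beta p$. It follows that at most $8\beta p$ variables have $|s_a|<2/3$.

Assign each variable the sign of $s_a$. A violated clause that contains none of these exceptional variables has $\psi_i(s)\ge1$. By (12) there are at most $\beta^2p$ such clauses. The assignment therefore violates at most $(8b\beta+\beta^2)p<\alpha p$ clauses.

*Conclusion.* Take the scenarios $A=I+\eta C$ with $C\in\mathcal C$. Then $\rho_*\le1$ if the formula is satisfiable, and $\rho_*>1+2\varepsilon$ if every assignment violates at least $\alpha p$ clauses. A $(1+\varepsilon)$-optimal vector separates the two cases, with room to round the data to rational numbers.

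Building the instance takes time $2^{O(\gamma^2p)}$. The supposed algorithm takes time $O((mn)^{4c/\gamma^2})=2^{O(cp)}$. For small $c$, this contradicts Gap-ETH. □

For $\eta\le1/2$, Theorems 2 and 5 give the same order $\eta^2/\varepsilon^2$ for the exponent. Adding the constraint $\|z\|^2\ge1$ to (11) shows, under the same hypothesis, that the exponent $1/\varepsilon^2$ in Corollary 1 also has the optimal order.

## 7 Concluding remarks

Under the relative bound (2), and at any fixed accuracy, the robust RQ can be minimized globally with a number of linear eigenvalue problems that is polynomial in the number of scenarios. No smoothness or spectral gap is needed. The eigenvalues that are out of order guide the search. If a relaxed solution can be spread over many directions, random rounding succeeds. If it cannot, a shift identifies a few directions in which every feasible vector has substantial weight.

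The results concern complexity. The constants in (3) and Theorem 1 are far too large for direct use, and we have carried out neither a rounding error analysis nor numerical experiments. Sets of width comparable to $\sqrt n$ receive only an exponential bound, so we claim no polynomial-time result for the sample-wise ellipsoids of the robust classifier in [3]. It remains open whether a pruned search, combined with the local iterations of [3], can certify global optimality at practical cost.
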